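\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lt}{\mathbf{L}_2}
\newcommand{\Le}{\mathbf{L}_{2e}}
\newcommand{\sys}[2]{[\![#1,#2]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the neighbourhood conditions for network stability with link uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a result of Mariano and Cantoni on networks with uncertain links. For linear stable agents on a simple graph, and a multiplier that is block diagonal over the agents, the result states that one integral quadratic constraint (IQC) per neighbourhood implies a monolithic IQC. Here, each neighbourhood condition is rewritten as the agent's own share of the monolithic IQC plus a net exchange with its neighbours. The exchanges cancel on summation, and no auxiliary lemma is needed. Robust stability follows as in the original work, provided the ideal network is stable, and the scaled link uncertainty satisfies the IQC and gives a well-posed loop. The rewriting also shows that the neighbourhood conditions can hold only if a certain cross term is diagonal.
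\end{abstract}

\section{Introduction}

Stability of a large network is often certified by adding up inequalities that each concern a small part of it; see~\cite{willems,arcak} for the state-space setting, and~\cite{moylan,vidyasagar} for the input-output setting. Integral quadratic constraints (IQCs)~\cite{MR} allow uncertainty to be included in such certificates.

This paper concerns the model of linear stable agents with uncertain links introduced by Mariano and Cantoni in~\cite{MCLinks}. Building on~\cite{pates}, they split a monolithic IQC certificate into one condition per link. Their subsequent paper~\cite{MCNbhd} gives one condition per neighbourhood. The proof of its main result,~\cite[Prop.~1]{MCNbhd}, appears to be the only one available. It uses a decomposition lemma with three compatibility inequalities, two re-indexing identities for sums over edges and pairs of adjacent edges, and an expansion of a product of Laplacians over such pairs~\cite[Lems.~3, 1, and 4]{MCNbhd}.

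The contribution here is a proof of the same proposition that needs none of these. Each neighbourhood condition is shown to differ from the agent's own term in the monolithic IQC by an antisymmetric exchange along the incident edges. Cancellation of such exchanges is a classical idea: it is the neutral interconnection of Willems~\cite{willems}, used for networks in~\cite{langbort,jokic}, for example. What is new is the observation that the conditions of~\cite{MCNbhd} have this form.

Notation is fixed in Section~\ref{sec:prelim}, and the model and its monolithic certificate are reviewed in Section~\ref{sec:model}. Section~\ref{sec:main} contains the proof, followed by a consequence for feasibility of the conditions, and an example. Section~\ref{sec:conc} concludes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
The symbol $I$ stands for an identity, $\mathbf{1}_p$ for a column of $p$ ones, $\oplus$ for direct sum, a prime for transpose, and $*$ for Hilbert adjoint. Matrices act on signals pointwise in time.

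\subsection{Signals and systems}
Let $\Lt^p$ be the real Hilbert space of square integrable maps $[0,\infty)\to\mathbb{R}^p$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|_2$. Let $\Le^p$ consist of the maps that are square integrable on bounded intervals. A \emph{system} is a causal map between spaces of the latter kind that sends $0$ to $0$. It is \emph{stable} if it has finite $\Lt$ gain, denoted $\|\cdot\|$.

For systems $G$ and $\Delta$, the loop $\sys{G}{\Delta}$ is defined by
\begin{equation}\label{eq:loop}
y=G(u)+d_y,\qquad u=\Delta(y)+d_u .
\end{equation}
It is \emph{well-posed} if every locally square integrable $(d_y,d_u)$ determines a unique locally square integrable $(y,u)$, causally. It is \emph{stable} if this map also has finite gain.

The IQC theorem of~\cite{MR} is quoted next, in the operator form of~\cite[Thm.~1]{MCLinks}. It serves only to pass from the monolithic IQC to stability, and plays no part in the proof of the main result.

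\begin{theorem}\label{thm:iqc}
Let $G:\Le^q\to\Le^p$ and $\Delta:\Le^p\to\Le^q$ be stable systems, with $G$ linear, and let $\Phi$ be bounded, linear, and self-adjoint on $\Lt^p\times\Lt^q$. Suppose that:
\begin{enumerate}
\item[(a)] $\sys{G}{\alpha\Delta}$ is well-posed for all $\alpha\in[0,1]$;
\item[(b)] $\ip{(y,\alpha\Delta(y))}{\Phi(y,\alpha\Delta(y))}\ge0$ for all $y\in\Lt^p$ and $\alpha\in[0,1]$;
\item[(c)] for some $\delta>0$, $\ip{(Gu,u)}{\Phi(Gu,u)}\le-\delta\|u\|_2^2$ for all $u\in\Lt^q$.
\end{enumerate}
Then $\sys{G}{\Delta}$ is stable.
\end{theorem}

\subsection{Graphs}
Throughout, $(\V,\E)$ is a simple undirected graph with $\V=\{1,\dots,n\}$, $m$ edges, and no isolated vertex. Vertex $i$ has neighbour set $\N_i$, incident edge set $\E_i$, and degree $m_i$.

The $2m$ coordinates of $z\in\Le^{2m}$ are labelled $z_{ij}$, one for each ordered pair $(i,j)$ with $\{i,j\}\in\E$. \emph{Block} $i$ of $z$ is $z_i:=(z_{ij})_{j\in\N_i}$, and \emph{block diagonal} refers to these blocks. Let $C_i$ be the coordinate projection onto block $i$. For $e=\{i,j\}\in\E$, let $A_e$ be the coordinate projection onto $(i,j)$ and $(j,i)$. Define
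\begin{equation}\label{eq:PLK}
(Pz)_{ij}:=z_{ji},\quad L:=I-P,\quad K_i:=\sum_{e\in\E_i}A_eL .
\end{equation}
These are the matrices with the same names in~\cite{MCNbhd}, where edges are numbered, and the term $A_eL$ is written $L_k$.

\section{Networked system model and robust stability analysis}\label{sec:model}

The material in this section is from~\cite{MCLinks}. Agent $i\in\V$ is a linear stable system $H_i:\Le^{m_i}\to\Le$. Its output reaches $j\in\N_i$ through a stable link $R_{ij}:\Le\to\Le$, which may be nonlinear and time-varying. With
\[
H:=\bigoplus_{i\in\V}H_i,\quad T:=\bigoplus_{i\in\V}\mathbf{1}_{m_i},\quad
R:=\bigoplus_{i\in\V}\bigoplus_{j\in\N_i}R_{ij},
\]
the network is the loop $\sys{P}{R\circ T\circ H}$; i.e.,
\[
x=Pw+d_x,\qquad w=R(THx)+d_w .
\]
Let $M:=P-TH$ and $\Delta:=(R-I)\circ T$. Since $P^2=I$, the network equations are equivalent to $w=P(x-d_x)$ and
\begin{equation}\label{eq:net}
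Mx=\Delta(Hx)+d,\qquad d:=d_w+Pd_x .
\end{equation}

\begin{assumption}\label{ass:ideal}
The network is stable when $R=I$.
\end{assumption}

When $R=I$, equation~\eqref{eq:net} reads $Mx=d$. So, under Assumption~\ref{ass:ideal}, $M$ has a stable inverse, and $G:=HM^{-1}$ is a linear stable system.

The link uncertainty is described by a bounded linear self-adjoint multiplier on $\Lt^n\times\Lt^{2m}$ of the form
\[
\Phi=\begin{bmatrix}\Phi_1&\Phi_2\\ \Phi_2^*&\Phi_3\end{bmatrix},\qquad
\Phi_r=\bigoplus_{i\in\V}\Phi_{r,i},\quad r=1,2,3,
\]
with one summand per agent. Put $J:=I-TH$, so that $M=J-L$, and define
\begin{equation}\label{eq:Xi}
\begin{bmatrix}\Xi_1&\Xi_2\\ \Xi_2^*&\Xi_3\end{bmatrix}
:=\begin{bmatrix}H&0\\ J&-I\end{bmatrix}^{*}\Phi
\begin{bmatrix}H&0\\ J&-I\end{bmatrix}.
\end{equation}
Each $\Xi_r$ is block diagonal, and $\Xi_1$ and $\Xi_3$ are self-adjoint. The \emph{monolithic IQC} is the requirement that, for some $\epsilon>0$ and all $z\in\Lt^{2m}$,
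\begin{equation}\label{eq:global}
\left\langle\begin{bmatrix}z\\ Lz\end{bmatrix},
\begin{bmatrix}\Xi_1&\Xi_2\\ \Xi_2^*&\Xi_3\end{bmatrix}
\begin{bmatrix}z\\ Lz\end{bmatrix}\right\rangle\le-\epsilon\|z\|_2^2 .
\end{equation}
By~\eqref{eq:Xi}, its left side equals $\ip{(Hz,Mz)}{\Phi(Hz,Mz)}$.

\begin{theorem}[\cite{MCLinks}]\label{thm:net}
Suppose Assumption~\ref{ass:ideal} holds, and $G$, $\Delta$, $\Phi$ satisfy (a) and (b) of Theorem~\ref{thm:iqc}. If the monolithic IQC holds, then the network is stable.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\section{Main result: Neighbourhood conditions by cancellation}\label{sec:main}

The following is~\cite[Prop.~1]{MCNbhd}, with the constant made explicit. It applies in particular to the operators in~\eqref{eq:Xi}.

\begin{proposition}\label{prop:main}
Let $\Xi_1,\Xi_2,\Xi_3$ be bounded, linear, and block diagonal on $\Lt^{2m}$, with $\Xi_1$ and $\Xi_3$ self-adjoint. For $i\in\V$, set
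\begin{gather*}
W_i:=C_i,\qquad X_i:=C_i\Xi_1,\qquad Y_i:=\tfrac12\sum_{e\in\E_i}\Xi_2A_e,\\
Z_i:=\tfrac12\sum_{e\in\E_i}A_e\Xi_3A_e
+\sum_{e\in\E_i}\,\sum_{g\in\E_i\setminus\{e\}}A_e\Xi_3A_g .
\end{gather*}
Suppose that for each $i\in\V$ there is an $\epsilon_i>0$ such that
\begin{equation}\label{eq:local}
\left\langle\begin{bmatrix}z\\ K_iz\end{bmatrix},
\begin{bmatrix}X_i+\epsilon_iW_i&Y_i\\ Y_i^*&Z_i\end{bmatrix}
\begin{bmatrix}z\\ K_iz\end{bmatrix}\right\rangle\le0
\end{equation}
for all $z\in\Lt^{2m}$. Then~\eqref{eq:global} holds for all $z\in\Lt^{2m}$, with $\epsilon=\min_{i\in\V}\epsilon_i$.
\end{proposition}

\begin{proof}
Fix $z$, let $v:=Lz$, and define
\[
f(\xi):=2\ip{z}{\Xi_2\xi}+\ip{\xi}{\Xi_3\xi},\qquad \xi\in\Lt^{2m}.
\]
Since $\Xi_3$ is block diagonal, $f$ is additive over signals supported in distinct blocks.

For $e\in\E_i$, the signals $A_eK_iz=A_ev$ sum to $K_iz$. Substituting the definitions of $Y_i$ and $Z_i$ therefore gives
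\[
2\ip{z}{Y_iK_iz}+\ip{K_iz}{Z_iK_iz}
=f(K_iz)-\tfrac12\sum_{e\in\E_i}f(A_ev).
\]
Write $v^{ij}$ for $v$ with all coordinates except $(i,j)$ set to zero. Then
\[
K_iz=C_iv+\sum_{j\in\N_i}v^{ji},\qquad A_{\{i,j\}}v=v^{ij}+v^{ji},
\]
and in each sum the terms lie in distinct blocks, because the graph is simple. By additivity of $f$, condition~\eqref{eq:local} reads
\begin{equation}\label{eq:key}
q_i+\tfrac12\sum_{j\in\N_i}\bigl(f(v^{ji})-f(v^{ij})\bigr)\le-\epsilon_i\|z_i\|_2^2,
\end{equation}
where $q_i:=\ip{z}{C_i\Xi_1z}+f(C_iv)$.

Now sum~\eqref{eq:key} over $i$. The differences cancel in pairs, and $\sum_i q_i=\ip{z}{\Xi_1z}+f(v)$ is the left side of~\eqref{eq:global}. The right sides sum to at most $-\epsilon\|z\|_2^2$.
\end{proof}

Consequently, under Assumption~\ref{ass:ideal} and hypotheses (a) and (b) of Theorem~\ref{thm:iqc}, the $n$ conditions~\eqref{eq:local} for the operators~\eqref{eq:Xi} imply network stability, by Theorem~\ref{thm:net}. This is the full conclusion drawn in~\cite{MCNbhd}.

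The form~\eqref{eq:key} also exposes a restriction that is implicit in the hypothesis.

\begin{proposition}\label{prop:diag}
If the hypotheses of Proposition~\ref{prop:main} hold, then $\Xi_2$ is diagonal, as a $2m\times2m$ array of operators on $\Lt$.
\end{proposition}
\begin{proof}
Take $j\in\V$ and distinct $i,l\in\N_j$. Let $S$ be the entry of $\Xi_2$ in row $(j,l)$ and column $(j,i)$. The coordinate $z_{jl}$ enters inequality~\eqref{eq:key} for agent $i$ only through the term $\ip{z_{jl}}{S(z_{ji}-z_{ij})}$ of $\frac12f(v^{ji})$. Since $z_{jl}$ is arbitrary, and a linear functional that is bounded above is zero, $S(z_{ji}-z_{ij})=0$ for all $z_{ji}$ and $z_{ij}$. Thus $S=0$.
\end{proof}

To illustrate, consider the ten-agent path example in~\cite[Sec.~IV]{MCNbhd}. There, every entry of $H_i$ is the system $h$ with transfer function $1/(s+25)$, and
\[
\Phi_{1,i}=-2m_iab,\quad \Phi_{2,i}=(a+b)\mathbf{1}_{m_i}',\quad \Phi_{3,i}=-2I,
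\]
with $a=-2$ and $b=0.15$. By~\eqref{eq:Xi}, block $i$ of $\Xi_2$ is $2I-0.15H_i^*\mathbf{1}_{m_i}'$. For an interior agent, this has off-diagonal entries $-0.15h^*\ne0$. With the data as printed, the conditions~\eqref{eq:local} therefore cannot all hold on $\Lt^{2m}$. Feasibility of associated matrix inequalities is reported in~\cite{MCNbhd}, but their construction is not given, so the discrepancy cannot be traced here.

The monolithic IQC does hold for this example, as a different antisymmetric exchange shows. With $y_i:=H_iz_i$, one has $(Mz)_{ij}=z_{ji}-y_i$, so agent $i$ contributes
\[
q_i=-2\sum_{j\in\N_i}\ip{z_{ji}+y_i}{z_{ji}-1.15y_i}
\]
to the left side of~\eqref{eq:global}. Completing squares, and using $\|y_i\|_2^2\le m_i\|z_i\|_2^2/625$ with $m_i\le2$, gives
\[
q_i+\sum_{j\in\N_i}\|z_{ji}\|_2^2\le2.3225\,m_i\|y_i\|_2^2\le0.02\|z_i\|_2^2 .
\]
Hence $q_i+\sum_{j\in\N_i}(\|z_{ji}\|_2^2-\|z_{ij}\|_2^2)\le-0.98\|z_i\|_2^2$, and summing over $i$ yields~\eqref{eq:global} with $\epsilon=0.98$.

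\section{Conclusions}\label{sec:conc}

The neighbourhood conditions of~\cite{MCNbhd} are agent-wise inequalities with an antisymmetric exchange on each edge, which is why they add up to the monolithic IQC. Any other antisymmetric exchange cancels in the same way. The example shows that another choice can succeed where the original one does not, and a systematic way to make this choice would be of interest.

\section*{Appendix}

\noindent\textbf{\emph{Proof of Theorem~\ref{thm:net}.}}
For $u\in\Lt^{2m}$, apply~\eqref{eq:global} to $z=M^{-1}u$ to obtain
\[
\ip{(Gu,u)}{\Phi(Gu,u)}\le-\epsilon\|z\|_2^2\le-\epsilon\|M\|^{-2}\|u\|_2^2 .
\]
So $\sys{G}{\Delta}$ is stable by Theorem~\ref{thm:iqc}. The invertible substitution $u=Mx$ turns~\eqref{eq:net} into $u=\Delta(Gu)+d$, which is~\eqref{eq:loop} with $(d_y,d_u)=(0,d)$. Therefore $u$ exists, is unique, and depends on $(d_x,d_w)$ causally and with finite gain. The same is then true of $x=M^{-1}u$ and $w=P(x-d_x)$. \hfill$\square$

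\end{document}
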